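# On the maximal deviation of kernel regression estimators under a nonparametric NMAR mechanism with a small follow-up sample

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the maximal deviation of an undersmoothed kernel regression estimator when a bounded response is not missing at random. The known Gumbel limit requires the log-odds of nonresponse to be linear in the response, with a slope that can be estimated quickly. We allow the odds to be a product of two unknown functions, one of the covariates and one of the response. We assume smoothness in the covariates, overlap of the conditional response distributions, and a weak regularity condition in the response. Each nonrespondent is followed up with probability $p$, where $np$ grows at least like some power of $n$. In dimension $d$, with a Lipschitz kernel and bandwidth $h$, we obtain the limiting distribution for all such $p$. The Gumbel limit holds if and only if $p/(h^d\log n)\to\infty$. We also construct a uniform band whose coverage error is polynomially small on both sides of this threshold. In the linear-logistic model the same results hold without the overlap and response-regularity conditions.

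**Keywords** Kernel regression · Maximal deviation · Nonignorable missing · Follow-up sample · Uniform bands

## 1 Introduction

This paper concerns the limiting distribution of the maximal deviation of a kernel estimator of $m(x)=E(Y|X=x)$ when $Y$ is *Not Missing At Random* (NMAR). Such limits are the basis of uniform confidence bands and global tests. For complete data they go back to Bickel and Rosenblatt (1973) for densities, and to Johnston (1982), Liero (1982), and Konakov and Piterbarg (1984) for regression. Proksch (2016) treats multivariate predictors. Convergence to the extreme value limit is only logarithmic (Hall 1991), and Chernozhukov et al. (2014) showed how Gaussian multipliers give bands with polynomially small coverage error. Responses missing at random are considered by Al-Sharadqah and Mojirsheibani (2020).

Let $\Delta=1$ if $Y$ is reported and $\Delta=0$ otherwise. The closest work to ours is Mojirsheibani (2022), who proved a Gumbel limit under the model of Kim and Yu (2011),

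$$P(\Delta=1|X=x,Y=y)=\frac1{1+\exp\{g(x)+\gamma y\}}.\tag{1}$$

That theorem has two main restrictions. The dependence of the mechanism on $y$ must be known up to the single number $\gamma$, and the error in estimating $\gamma$ must be negligible. Since $g$ is arbitrary, $\gamma$ can be learned only from additional information, such as an instrument (Shao and Wang 2016) or a follow-up of some nonrespondents (Hansen and Hurwitz 1946; Kim and Yu 2011). Follow-up is expensive, so the second restriction matters in practice.

We remove both restrictions, working with the model

$$P(\Delta=1|X=x,Y=y)=\frac1{1+a(x)\varphi(y)},\tag{2}$$

in which both $a$ and $\varphi$ are unknown. This is the logistic form of the additive nonignorable model of Hirano et al. (2001); see also Sadinle and Reiter (2019). Mojirsheibani et al. (2022) studied regression under (2) and obtained $L_p$ error bounds by searching over a cover of a class of functions $\varphi$. Follow-up sampling has also been used for efficient estimation of smooth functionals (Levis et al. 2022). We know of no limit law for the maximal deviation under (2), nor of one under (1) when the error in $\gamma$ is not negligible.

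Sect. 2.2 introduces a closed-form estimator under (2) and gives our main result, Theorem 2. Under smoothness, overlap and regularity assumptions, it describes the maximal deviation by one formula for all follow-up sizes that grow polynomially. It also determines exactly when the Gumbel limit holds. Theorem 3 treats model (1) without the overlap assumption. Both results allow multivariate covariates and discrete responses, and neither needs artificial noise. For $d=1$ the range of the bandwidth exponent is $(1/5,1)$ instead of $(1/5,1/3)$. Sect. 2.3 constructs uniform bands. The examples of Sect. 3 show that the follow-up term in their width has the best possible order, and that the product form and the overlap cannot simply be dropped. Proofs of the theorems are in the Appendix.

## 2 Main results and methodology

### 2.1 Framework and preliminaries

Let $O_i=(X_i,Y_i,\Delta_i)$, $i=1,\dots,n$, be iid copies of $O=(X,Y,\Delta)$, where $X\in\mathbb R^d$ and (2) holds. Let $R_1,\dots,R_n$ be iid Bernoulli$(p)$ variables, independent of the $O_i$'s, where $p=p_n\in(0,1]$ is known. We always observe $(X_i,\Delta_i,R_i)$, and we observe $Y_i$ if $\Delta_i=1$ or $R_i=1$. Put $\mathcal C=[0,1]^d$, and let $\mathcal C'$ be a closed cube containing $\mathcal C$ in its interior. The letters $c,C$ denote positive constants that may change from line to line.

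**Assumption (A)** The response is bounded, and is scaled so that $0\le Y\le1$. On $\mathcal C'$, the covariate has a density $f$, the functions $f$ and $a$ are Lipschitz, and $m$ has a Lipschitz gradient. Also, $f$, $a$ and $\mathrm{Var}(Y|X=x)$ are bounded away from zero there. The function $\varphi$ is measurable and bounded away from zero and infinity.

**Assumption (B)** The kernel $\mathcal K$ is a probability density that is Lipschitz on $\mathbb R^d$, vanishes outside $[-1,1]^d$, and satisfies $\mathcal K(u)=\mathcal K(-u)$. The bandwidth is $h=n^{-\delta}$ with $1/(d+4)<\delta<1/d$. Moreover, $np\ge n^{\epsilon}$ for some $\epsilon>0$.

Put $c_{\mathcal K}=\int\mathcal K^2$, $\Lambda=c_{\mathcal K}^{-1}\int\nabla\mathcal K\,\nabla\mathcal K^{\top}$, and

$$b_n=\sqrt{2d\log(1/h)},\qquad \bar b_n=b_n+\frac1{b_n}\log\frac{b_n^{d-1}\sqrt{\det\Lambda}}{(2\pi)^{(d+1)/2}}.\tag{3}$$

Let $U$ satisfy $P(U\le z)=\exp(-2e^{-z})$. We quote the following result for comparison only.

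**Theorem 1** (Mojirsheibani 2022, Theorem 2) *Let $d=1$ and $1/5<\delta<1/3$, let (1) hold, and suppose that*

$$\sqrt{nh^d\log n}\,|\widehat\gamma-\gamma|\to_p0.\tag{4}$$

*Let $M_n^\circ$ be the studentized maximal deviation of the noise-perturbed inverse-weighted estimator of that paper. Under the density, smoothness and pilot-bandwidth conditions stated there, and for a kernel vanishing at the ends of its support, $b_n(M_n^\circ-\bar b_n)\to^dU$.*

The same paper gives a noise-free version for kernels that take negative values.

### 2.2 The proposed estimator and its maximal deviation

Let $\mu(x)=E(Y|X=x,\Delta=0)$ and $e_j(x)=f(x)E[\Delta\varphi(Y)Y^j|X=x]$. By (2),

$$\mu=e_1/e_0,\qquad f(x)P(\Delta=0|X=x)=a(x)e_0(x).\tag{5}$$

Write $\mathcal K_h(u)=h^{-d}\mathcal K(u/h)$. For any $V_1,\dots,V_n$, denote their kernel average by $\langle V\rangle_x=n^{-1}\sum_i\mathcal K_h(x-X_i)V_i$. Given estimates $\widehat\varphi_i$ of $\varphi(Y_i)$ for the respondents, put $\widehat f(x)=\langle1\rangle_x$ and

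$$\widehat a(x)=\frac{\langle1-\Delta\rangle_x}{\langle\Delta\widehat\varphi\rangle_x},\qquad
\widehat\mu(x)=\frac{\langle\Delta\widehat\varphi Y\rangle_x}{\langle\Delta\widehat\varphi\rangle_x},\qquad
\widehat m(x)=\frac{\langle\Delta\{1+\widehat a(x)\widehat\varphi\}Y\rangle_x}{\widehat f(x)}.\tag{6}$$

Here $\widehat\mu$ is the tilted kernel estimator of Kim and Yu (2011). Unlike the estimator of Theorem 1, $\widehat m$ uses one bandwidth and evaluates $\widehat a$ at $x$ rather than at $X_i$. With

$$\widehat\xi_{x,i}=\Delta_i\{1+\widehat a(x)\widehat\varphi_i\}\{Y_i-\widehat\mu(x)\}+\widehat\mu(x)-\widehat m(x),$$

define

$$\widehat\sigma^2(x)=\frac{\langle\widehat\xi_x^{\,2}\rangle_x}{\widehat f(x)},\qquad
\widehat s^{\,2}(x)=\frac{c_{\mathcal K}\widehat\sigma^2(x)}{nh^d\widehat f(x)},\qquad
M_n=\sup_{x\in\mathcal C}\frac{|\widehat m(x)-m(x)|}{\widehat s(x)}.\tag{7}$$

Ratios with a zero denominator are set to zero.

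It remains to estimate $\varphi$. Let $N=\min(nh^d,np)$. Divide $\mathcal C$ into $L=\lceil1/h\rceil^d$ equal cubes $A_l$. Divide $[0,1]$ into $J=\lceil N^\tau\rceil$ equal intervals $B_k$. Split the indices into two fixed halves $I_1,I_2$. Among the $i\in I_v$ with $(X_i,Y_i)\in A_l\times B_k$, let $S_{vlk}$ count the respondents and let $F_{vlk}$ count the followed-up nonrespondents. Put

$$\widehat\varphi_{vk}=\frac1L\sum_{l=1}^L\frac{F_{vlk}}{p\,(S_{vlk}+1)},\qquad
\widehat\varphi_i=\widehat\varphi_{vk}\quad\text{if } i\notin I_v,\ Y_i\in B_k.\tag{8}$$

Thus we average the empirical odds of nonresponse over the covariate cells. This estimates $\varphi\int_{\mathcal C}a$. Since constants can be moved between $a$ and $\varphi$, we take $\int_{\mathcal C}a=1$ whenever (8) is used. Adding one to the denominator is a classical way to debias empirical odds (Jewell 1986). Exchanging the two halves is the cross-fitting device of Schick (1986).

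**Assumption (C)** (overlap) There is a probability measure $\nu$ on $[0,1]$ such that $P(\Delta=1,Y\in dy|X=x)=\ell_x(y)\nu(dy)$, where $c\le\ell_x(y)\le C$ and $|\ell_x(y)-\ell_{x'}(y)|\le C|x-x'|$ for $x,x'\in\mathcal C'$.

**Assumption (D)** Let $\Pi$ replace a function by its $\nu$-average on each $B_k$. For every $J$, each $\nu(B_k)$ is either zero or at least $c/J$, and

$$\sup_{x\in\mathcal C'}\|\ell_x-\Pi\ell_x\|_{L^2(\nu)}\le CJ^{-s_1},\qquad\|\varphi-\Pi\varphi\|_{L^2(\nu)}\le CJ^{-s_2}.$$

Here $0<s_1\le1$, $s_2\ge0$, and $1/\{2(s_1+s_2)\}<\tau<1$.

**Remark 1** A suitable $\tau$ exists whenever $s_1+s_2>1/2$. This is automatic if $Y$ takes finitely many values. If $\nu$ is Lebesgue measure, each of the following is sufficient, with bounds uniform in $x$:

- $\varphi$ and the conditional density of $Y$ are Hölder in $y$ of some order above $1/4$;
- both are of bounded variation in $y$, so that $\varphi$ may have jumps;
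- $\ell_x$ is Hölder in $y$ of some order above $1/2$, with no smoothness of $\varphi$ at all.

To describe the limit, let $D=(1-\Delta)\mathbf I\{X\in\mathcal C\}$ and define

$$\chi_{jx}(O)=D\,\frac{f(x)\,\ell_x(Y)\,Y^j}{f(X)\,\ell_X(Y)},\qquad j=0,1,\tag{9}$$

$$\psi_x=\frac{a(x)}{f(x)}\{\chi_{1x}-\mu(x)\chi_{0x}\},\qquad
\sigma^2(x)=\mathrm{Var}(Y|X=x)+a(x)E[\varphi(Y)\{Y-\mu(x)\}^2|X=x].\tag{10}$$

Let $\mathbb W$ be a continuous centered Gaussian process on $\mathcal C$ with covariance $E[\psi_x(O)\psi_{x'}(O)]$, independent of $U$. Put $w=(c_{\mathcal K}\sigma^2/f)^{1/2}$, $\mathbb G=\mathbb W/w$, and

$$t_n=\sqrt{h^d(1-p)/p},\qquad\kappa_n=b_nt_n.\tag{11}$$

**Theorem 2** *Let $M_n$ be defined by (6)–(8). Under model (2) and assumptions* (A)–(D),

$$\sup_{z\in\mathbb R}\left|P\{b_n(M_n-\bar b_n)\le z\}-E\exp\Big\{-2e^{-z}\int_{\mathcal C}\cosh\big(\kappa_n\mathbb G(x)\big)dx\Big\}\right|\to0.\tag{12}$$

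*In particular:*

*(i) $b_n(M_n-\bar b_n)\to^dU$ if and only if $p/(h^d\log n)\to\infty$.*

*(ii) If $\kappa_n\to\kappa\in(0,\infty)$, then $b_n(M_n-\bar b_n)\to^dU+\log\int_{\mathcal C}\cosh(\kappa\mathbb G(x))dx$.*

*(iii) If $\kappa_n\to\infty$, then $(M_n-\bar b_n)/t_n\to^d\sup_{\mathcal C}|\mathbb G|$. In this case the band $\widehat m\pm(\bar b_n+z/b_n)\widehat s$ has coverage tending to zero for every fixed $z$.*

**Remark 2** The proof shows that $\widehat\sigma\to\sigma$ uniformly in probability, as it does when the true $\varphi$ is used in (6). So in case (i), not knowing $\varphi$ affects neither the limit law nor the first-order width, although $p$ may tend to zero. If $h^d\ll p\ll h^d\log n$, the follow-up error is negligible at each fixed $x$, yet case (iii) applies. A similar three-way division occurs for maxima of strongly dependent Gaussian sequences (Mittal and Ylvisaker 1975).

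#### 2.2.1 The estimator under the linear-logistic model

Under (1), assumptions (C) and (D) can be replaced by the following.

**Assumption (C′)** We have $\varphi(y)=e^{\gamma y}$, and $E[\Delta e^{j\gamma Y}Y^k|X=x]$ is Lipschitz on $\mathcal C'$ for $j,k\in\{0,1,2\}$.

Now use $\widehat\varphi_i=\exp(\widehat\gamma Y_i)$ in (6) and (7). Let $\widehat\mu_t(x)=\langle\Delta e^{tY}Y\rangle_x/\langle\Delta e^{tY}\rangle_x$. The follow-up estimator of Kim and Yu (2011), restricted to $\mathcal C$, is a root of

$$\Psi(t)=\frac1{np}\sum_{i=1}^nR_iD_i\{Y_i-\widehat\mu_t(X_i)\},\tag{13}$$

and is set to zero if there is no root. In place of (9), define

$$\chi_{jx}(O)=e_{j+1}(x)\,D\{Y-\mu(X)\}/\beta,\qquad\beta=E[D\{Y-\mu(X)\}^2].\tag{14}$$

**Theorem 3** *Suppose that* (A), (B) *and* (C′) *hold.*

*(a) If $\widehat\gamma$ is obtained from (13), then all conclusions of Theorem 2 hold with (14) in place of (9). In this case, for a standard normal variable $\mathcal N$,*

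$$\mathbb G(x)=\mathcal N\,\frac{P(\Delta=0|X=x)\,\mathrm{Var}(Y|X=x,\Delta=0)}{\sqrt\beta\;w(x)}.$$

*(b) If $\widehat\gamma$ is any estimator satisfying (4), then $b_n(M_n-\bar b_n)\to^dU$.*

Part (b) is the counterpart of Theorem 1 for the estimator (6). It needs no noise, no second bandwidth and no density for $Y$, and $g$ need only be Lipschitz. Mojirsheibani (2022) also allows kernels with jumps at the ends of their support, which we do not treat.

### 2.3 Uniform bands for all follow-up sizes

We call the setting of Theorem 2 *Case I*, and that of Theorem 3(a) *Case II*. The following band does not require deciding which of (i)–(iii) applies.

In Case I, for $i\in I_v$ with $(X_i,Y_i)\in A_l\times B_k$, let $\widehat\chi_{jx,i}=\omega_iH^j_{vk}(x)$, where

$$\omega_i=\frac{nD_i}{L(S_{vlk}+1)},\qquad
H^j_{vk}(x)=\frac1n\sum_{i'\notin I_v}\mathcal K_h(x-X_{i'})\Delta_{i'}Y_{i'}^j\,\mathbf I\{Y_{i'}\in B_k\}.\tag{15}$$

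Put $\omega_i=\widehat\chi_{jx,i}=0$ if $X_i\notin\mathcal C$. In Case II, let

$$\widehat\chi_{jx,i}=\langle\Delta\widehat\varphi Y^{j+1}\rangle_x\frac{D_i\{Y_i-\widehat\mu(X_i)\}}{\widehat\beta},\qquad
\widehat\beta=\frac1{np}\sum_iR_iD_i\{Y_i-\widehat\mu(X_i)\}^2.\tag{16}$$

In both cases $\widehat\psi_{x,i}=\widehat a(x)\{\widehat\chi_{1x,i}-\widehat\mu(x)\widehat\chi_{0x,i}\}/\widehat f(x)$ is observable when $R_i=1$.

Let $Z$ be the continuous centered stationary Gaussian field with the known covariance $\rho(t)=c_{\mathcal K}^{-1}\int\mathcal K(u)\mathcal K(u+t)du$. Let $\mathcal N_1,\dots,\mathcal N_n$ be standard normal. Take all of these independent of each other, of $\mathbb W$, and of the data. Put

$$\mathbb T_n^*(x)=Z(x/h)+\frac{\sqrt{1-p}}{np\,\widehat s(x)}\sum_{i=1}^n\mathcal N_iR_i\widehat\psi_{x,i}.\tag{17}$$

Let $\widehat z_\alpha$ be the $(1-\alpha)$-quantile of $\sup_{\mathcal C}|\mathbb T_n^*|$ given the data.

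**Theorem 4** *In Case I and in Case II, for each $\alpha\in(0,1)$,*

$$\Big|P\big\{|\widehat m(x)-m(x)|\le\widehat z_\alpha\widehat s(x)\ \text{for all }x\in\mathcal C\big\}-(1-\alpha)\Big|\le Cn^{-c}.$$

*Here $c$ and $C$ depend only on $\alpha$, $d$, $\mathcal K$, $\mathcal C'$, and the bounds and exponents in the assumptions. Moreover,*

$$\sup_{x\in\mathcal C}\widehat z_\alpha\widehat s(x)=\mathcal O_p\Big(\sqrt{\frac{\log n}{nh^d}}+\frac1{\sqrt{np}}\Big).$$

The first term is the usual order of a kernel band based on $n$ complete observations. We examine the second next.

## 3 Examples and lower bounds

Our three examples share one construction. Let $X$ be uniform on $[-1,2]^d$ and let $\Delta$ be an independent Bernoulli$(1/2)$ variable. Given a function $\theta$ with $|\theta|\le1/4$, let $W\in\{0,1\}$ satisfy

$$P(W=1|X,\Delta=1)=\tfrac12,\qquad P(W=1|X,\Delta=0)=\tfrac12+\theta(X).$$

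Then $E(W|X)=\{1+\theta(X)\}/2$, and the odds of nonresponse are $1+2\theta(X)(2W-1)$. Let $P_\theta$ be the law of the observed sample. Only the followed-up nonrespondents carry information on $\theta$, so the Kullback–Leibler divergence of $P_\theta$ from $P_0$ is at most $2np\,E\theta^2(X)$. By Pinsker's inequality,

$$\mathrm{TV}(P_\theta,P_0)\le\{np\,E\theta^2(X)\}^{1/2}.\tag{18}$$

Fix $\alpha<1/2$, and suppose that the right side of (18) is at most $1/2-\alpha$. Consider any band with coverage at least $1-\alpha$ under both laws. With $P_0$-probability at least $1-2\alpha-\mathrm{TV}\ge1/2-\alpha$, it contains both regression curves. The lower bounds below hold on this event.

**Example 1** (the follow-up term is necessary) Take $Y=W$ and $\theta\equiv c(np)^{-1/2}$ with $c$ small. Then (1) holds with $\gamma=\log\{(1+2\theta)/(1-2\theta)\}$, and so do (A), (C), (C′) and (D). Every valid band has width at least a multiple of $(np)^{-1/2}$ at every point, as in Theorem 4.

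Also, no estimator satisfies (4) under both laws unless $p/(h^d\log n)\to\infty$. Otherwise, along a subsequence, it would give a consistent test between them, contrary to (18).

**Example 2** (without the product form) Take $Y=W$ and $\theta(x)=c\lambda^2\vartheta((x-x_0)/\lambda)$. Here $\lambda=(np)^{-1/(d+4)}$, $x_0$ is the center of $\mathcal C$, and $\vartheta$ is smooth and compactly supported with $\vartheta(0)=1$. The mechanism has bounded second derivatives in $x$, but is not of the form (2). Since $np\,E\theta^2(X)\le Cc^2$, the width at $x_0$ is at least a multiple of $(np)^{-2/(d+4)}$.

If $p=n^{-\eta}$ with $0<\eta<1$, and $\delta$ is close enough to $1/(d+4)$, this exceeds the width in Theorem 4 by a power of $n$.

**Example 3** (without overlap) Take $d=1$, $\theta$ as in Example 2, and $Y=(1+X+6W)/9$. Now $Y$ determines $(X,W)$, so (2) holds with $a\equiv1$ and a Lipschitz $\varphi$. Assumption (A) holds, but (C) fails. The width at $x_0$ is again at least a multiple of $(np)^{-2/5}$. Hence some condition such as (C) is needed when $\varphi$ is unknown. We do not claim that (C) and (D) are the weakest possible.

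## Appendix: Proofs

For large $n$, only observations with $X_i\in\mathcal C'$ enter the estimators, and we restrict maxima over $i$ to these. Write $\|\cdot\|$ for the supremum norm on $\mathcal C$, and put

$$\zeta_i=R_i/p-1,\qquad u_n=h+N^{-1/2},\qquad r_n=n^{-c}N^{-1/2}.$$

By (B), $N\ge n^c$, and each of $h^2$, $u_n^2$ and $n^{-1/2}$ is $O(r_n)$. Under (D), so is $J^{-s_1-s_2}$.

We write $V=\mathcal O_*(v_n)$ if for every $A>0$ there is a $C$ with $P\{|V|>C(\log n)^Cv_n\}\le Cn^{-A}$. Such bounds are always meant simultaneously over the indices $i,j,k,l,v$ and over $x,x'\in\mathcal C$. It suffices to prove them for fixed indices. Indeed, there are polynomially many discrete indices, and our functions of $x$ have Lipschitz constants at most $n^C$ once their denominators are bounded below. A union bound over a polynomial grid therefore applies.

We use Bernstein's inequality repeatedly. For uniformly bounded functions $V$ of $O$, it gives

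$$\langle V\rangle_x=E\langle V\rangle_x+\mathcal O_*\big((nh^d)^{-1/2}\big).\tag{19}$$

If $V_1,\dots,V_n$ are functions of $(O_1,\dots,O_n)$, conditioning on the $O_i$'s gives

$$\frac1n\sum_i\zeta_iV_i=\mathcal O_*\Big(\Big\{\frac1{np}\cdot\frac1n\sum_iV_i^2\Big\}^{1/2}+\frac{\max_i|V_i|}{np}\Big).\tag{20}$$

We first state five lemmas.

**Lemma 1** *In Case I there are nonrandom functions $\varphi_n$, with $c\le\varphi_n\le C$ and $\sup_{\mathcal C'}E[\Delta|\varphi_n-\varphi|(Y)\,|X=x]\to0$, such that for $j=0,1$,*

$$\sup_{x\in\mathcal C'}\big|E[\Delta(\varphi_n-\varphi)(Y)Y^j|X=x]\big|=O(r_n),\tag{21}$$

$$\max_i\Delta_i|\widehat\varphi_i-\varphi_n(Y_i)|=\mathcal O_*(n^{-c}),\tag{22}$$

$$\langle\Delta\{\widehat\varphi-\varphi_n(Y)\}Y^j\rangle_x=\frac1n\sum_i\zeta_i\chi_{jx}(O_i)+\mathcal O_*(r_n),\tag{23}$$

$$\frac1{np}\sum_iR_i\{\widehat\chi_{jx,i}-\chi_{jx}(O_i)\}^2=\mathcal O_*(n^{-c}).\tag{24}$$

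**Lemma 2** *In Case II, (21)–(24) hold with $\varphi_n=\varphi$.*

For the next two lemmas, define

$$\xi_x(O)=\Delta\{1+a(x)\varphi_n(Y)\}\{Y-\mu(x)\}+\mu(x)-m(x),\qquad\sigma_n^2(x)=E[\xi_x^2|X=x].$$

Put $w_n=(c_{\mathcal K}\sigma_n^2/f)^{1/2}$ and $q_n=1+t_n$, so that $q_n^2\asymp nh^d/N$. Let

$$T_n(x)=\frac{\sqrt{nh^d}}{w_n(x)}\Big\{\frac{\langle\xi_x\rangle_x-E\langle\xi_x\rangle_x}{f(x)}+\frac1n\sum_i\zeta_i\psi_x(O_i)\Big\},\qquad
\mathbb T_n(x)=Z(x/h)+t_n\frac{\mathbb W(x)}{w_n(x)}.$$

**Lemma 3** *In both cases, $\sigma_n^2(x)$ and $E\psi_x^2$ lie in $[c,C]$, and $\sigma_n\to\sigma$ uniformly on $\mathcal C$. The differences $\widehat f-f$, $\widehat a-a$, $\widehat\mu-\mu$ and $\widehat\sigma-\sigma_n$ are $\mathcal O_*(n^{-c})$. Moreover,*

$$\{\widehat m(x)-m(x)\}/\widehat s(x)=T_n(x)+\mathcal O_*(q_nn^{-c}).$$

**Lemma 4** *Let $\Phi_n(z)=P(\|\mathbb T_n\|\le z)$. In both cases, $\sup_z|P(M_n\le z)-\Phi_n(z)|\le Cn^{-c}$. With probability at least $1-C/n$, also $\sup_z|P(\|\mathbb T_n^*\|\le z\,|\,\mathrm{data})-\Phi_n(z)|\le Cn^{-c}$.*

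The last lemma is a multivariate version of a result of Bickel and Rosenblatt (1973, Theorem A1).

**Lemma 5** *Let $Q\subset\mathcal C$ be a cube, and let $z_n^\pm$ converge uniformly on $Q$ to continuous functions $z^\pm$. Then*

$$P\Big\{-\bar b_n-\frac{z_n^-(x)}{b_n}\le Z(x/h)\le\bar b_n+\frac{z_n^+(x)}{b_n}\ \text{for all }x\in Q\Big\}\to\exp\Big\{-\int_Q\big(e^{-z^+}+e^{-z^-}\big)\Big\}.$$

We also use the theorem of Ylvisaker (1968): the maximum of a continuous Gaussian process with positive variance on a compact set has no atoms. By Lemma 3, it applies to $\|\mathbb G\|$ and $\|\mathbb T_n\|$.

**Proof of Theorems 2 and 3(a)** By Lemma 4 we may replace $M_n$ by $\|\mathbb T_n\|$. The expectation in (12) is the distribution function of $U+\Xi_n$, where $\Xi_n=\log\int_{\mathcal C}\cosh(\kappa_n\mathbb G)$. Passing to subsequences, we may assume that $\kappa_n\to\kappa\in[0,\infty]$.

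Suppose that $\kappa<\infty$. Condition on $\mathbb W$, and apply Lemma 5 with $Q=\mathcal C$ and $z_n^\pm=z\mp\kappa_n\mathbb W/w_n$. These functions converge uniformly to $z\mp\kappa\mathbb G$. By dominated convergence,

$$P\{b_n(\|\mathbb T_n\|-\bar b_n)\le z\}\to E\exp\Big\{-2e^{-z}\int_{\mathcal C}\cosh(\kappa\mathbb G)\Big\}.$$

This continuous distribution function is also the limit of $P(U+\Xi_n\le z)$. Pólya's theorem gives (12) and (ii).

Suppose next that $\kappa=\infty$, so that $1/b_n=o(t_n)$. Fix a path of $\mathbb W$ and $\varepsilon>0$. Lemma 5 gives $\|Z(\cdot/h)\|=\bar b_n+\mathcal O_p(1/b_n)$. Hence

$$\|\mathbb T_n\|\le\bar b_n+t_n\{\|\mathbb G\|+o_p(1)\}.$$

There is a cube $Q$ on which, for large $n$, either $\mathbb W/w_n$ or its negative exceeds $\|\mathbb G\|-\varepsilon$. By the symmetry of $Z$, assume the former. Apply Lemma 5 with $(z^+,z^-)=(-A,A)$ and with $(A,A)$ to obtain

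$$\limsup_nP\Big\{\max_{x\in Q}Z(x/h)\le\bar b_n-A/b_n\Big\}\le\exp(-|Q|e^A)+2e^{-A}.$$

The right side tends to zero as $A\to\infty$. Thus $\|\mathbb T_n\|\ge\bar b_n+t_n\{\|\mathbb G\|-\varepsilon-o_p(1)\}$, and so $(\|\mathbb T_n\|-\bar b_n)/t_n\to_p\|\mathbb G\|$. By continuity of the paths, also $(U+\Xi_n)/\kappa_n\to\|\mathbb G\|$ almost surely. Since $\|\mathbb G\|$ is positive and has no atoms, (12) and (iii) follow.

For (i), note that $\kappa_n\to0$ exactly when $p/(h^d\log n)\to\infty$, and then (12) gives the Gumbel limit. Otherwise $\kappa_n\ge\kappa_0>0$ along a subsequence. There $\Xi_n\ge\log\int\cosh(\kappa_0\mathbb G)>0$ almost surely, which excludes that limit.

Finally, in Case II, (10) and (14) give $\psi_x=\Gamma(x)D\{Y-\mu(X)\}/\beta$, where

$$\Gamma(x)=\frac{a(e_2-\mu e_1)}{f}(x)=P(\Delta=0|X=x)\,\mathrm{Var}(Y|X=x,\Delta=0).\tag{25}$$

This yields the stated form of $\mathbb G$. □

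**Proof of Theorem 3(b)** First take $\widehat\gamma=\gamma$. The estimator does not then involve the $R_i$'s, so we may set $p=1$. Now $\zeta_i=0$, and (21)–(23) hold trivially with $\varphi_n=\varphi$. These are the only properties of $\widehat\varphi$ used in Lemma 3 and in the first part of Lemma 4. The preceding proof, with $\kappa_n=0$, gives the Gumbel limit.

Next regard (6) as a function of $t$, with $\widehat\varphi_i=e^{tY_i}$. The $t$-derivatives of $\widehat\mu(x)$, $\widehat m(x)$ and $\log\{\widehat a(x)\widehat\varphi_i\}$ are bounded by one in absolute value. Replacing $\gamma$ by $\widehat\gamma$ therefore changes $\widehat m$ and $\widehat\sigma$ by $\mathcal O_p(|\widehat\gamma-\gamma|)$, uniformly in $x$. By (4), it changes $M_n$ by $\mathcal O_p\{(\sqrt{nh^d}+b_n)|\widehat\gamma-\gamma|\}=o_p(1/b_n)$. □

**Proof of Theorem 4** The function $\Phi_n$ is continuous. By the second part of Lemma 4, with probability at least $1-C/n$, $\widehat z_\alpha$ lies between the quantiles of $\Phi_n$ of orders $1-\alpha\mp2Cn^{-c}$. Apply the first part at these two nonrandom points to obtain the coverage bound. The constants in Lemma 4 depend only on the quantities listed in the theorem, because its proof does not use the convergence of $\sigma_n$ to $\sigma$.

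Since $\|\mathbb T_n\|=\mathcal O_p(b_n+t_n)$, the same quantile bound gives $\widehat z_\alpha=\mathcal O_p(b_n+t_n)$. Multiplying by $\|\widehat s\|=\mathcal O_p((nh^d)^{-1/2})$ gives the width. □

**Proof of Lemma 1** Put $\nu_k=\nu(B_k)$. Intervals with $\nu_k=0$ almost surely contain no relevant observations. We set $\varphi_n=1$ on them and ignore them. Let $\bar\varphi_k$ and $\bar\ell_k(x)$ be the values of $\Pi\varphi$ and $\Pi\ell_x$ on $B_k$. Since $\Pi$ is an orthogonal projection and $s_1\le1$,

$$\|y^j\ell_x-\Pi(y^j\ell_x)\|_{L^2(\nu)}\le\|y^j\ell_x-\Pi(y^j)\,\Pi\ell_x\|_{L^2(\nu)}\le CJ^{-s_1}.\tag{26}$$

*Step 1: the bias.* By (2), $P(\Delta=0,Y\in dy|X=x)=a(x)\varphi(y)\ell_x(y)\nu(dy)$. The population odds of nonresponse in $A_l\times B_k$ are therefore

$$o_{lk}=\bar\varphi_k\frac{\int_{A_l}af\bar\ell_k}{\int_{A_l}f\bar\ell_k}+\frac{\int_{A_l}af\eta_k}{\nu_k\int_{A_l}f\bar\ell_k},\qquad
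\eta_k(x)=\int_{B_k}(\varphi-\Pi\varphi)(\ell_x-\Pi\ell_x)\,d\nu.$$

As a weighted average of $a\varphi$, $o_{lk}$ lies in $[c,C]$. Define $\varphi_n$ to equal $\varphi_{nk}=L^{-1}\sum_lo_{lk}$ on $B_k$.

Both $a$ and $f\bar\ell_k$ vary by $O(h)$ on $A_l$, so their covariance under the uniform law on $A_l$ is $O(h^2)$. The first ratio in $o_{lk}$ is thus $L\int_{A_l}a+O(h^2)$, and its average over $l$ is $1+O(h^2)$. By the Cauchy–Schwarz inequality, $\sum_k|\eta_k(x)|\le CJ^{-s_1-s_2}$. Hence

$$\|\varphi_n-\Pi\varphi\|_{L^1(\nu)}\le C(h^2+J^{-s_1-s_2})=O(r_n).$$

By orthogonality and (26),

$$\int(\Pi\varphi-\varphi)y^j\ell_x\,d\nu=\int(\Pi\varphi-\varphi)\{y^j\ell_x-\Pi(y^j\ell_x)\}\,d\nu=O(J^{-s_1-s_2}).$$

These two bounds prove (21). Also $\Pi\varphi\to\varphi$ in $L^1(\nu)$, because $\Pi$ is a contraction and continuous functions are dense. This gives the asserted convergence of $\varphi_n$.

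*Step 2: complete follow-up.* Fix $v$. Let $\bar F_{vlk}$ count all nonrespondents of $I_v$ in $A_l\times B_k$, and put

$$\widetilde\varphi_{vk}=\frac1L\sum_l\frac{\bar F_{vlk}}{S_{vlk}+1},\qquad V_{lk}=\frac{\bar F_{vlk}}{S_{vlk}+1}-o_{lk}.$$

We claim that, for nonrandom weights with $|H_k|\le C\nu_k$,

$$\widetilde\varphi_{vk}-\varphi_{nk}=\mathcal O_*(n^{-c}),\qquad\sum_kH_k(\widetilde\varphi_{vk}-\varphi_{nk})=\mathcal O_*(n^{-1/2}).\tag{27}$$

Replace the sample size $|I_v|$ by a Poisson variable with that mean. It equals its mean with probability at least $cn^{-1/2}$, so $\mathcal O_*$ bounds transfer back to the original sample. The counts $S_{vlk}$ and $\bar F_{vlk}$ are now independent Poisson variables with means $\lambda_{lk}$ and $o_{lk}\lambda_{lk}$, where

$$\lambda_{lk}=|I_v|\,\nu_k\int_{A_l}f\bar\ell_k\asymp n\nu_k/L\ge cN^{1-\tau}.$$

The identity $E(S_{vlk}+1)^{-1}=(1-e^{-\lambda_{lk}})/\lambda_{lk}$ gives $EV_{lk}=-o_{lk}e^{-\lambda_{lk}}$. Poisson tail bounds give

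$$P\{|V_{lk}|>\lambda_{lk}^{-1/2}\log n\}\le Ce^{-c\log^2n},$$

which proves the first part of (27).

Set $V_{lk}$ to zero on this exceptional event. Since $EV_{lk}^2\le Cn^2$, the truncated variables have means $O(n^{-A})$ for every $A$. They are independent, and

$$\sum_{l,k}(H_k/L)^2\lambda_{lk}^{-1}\le C\sum_k\nu_k/n=C/n.$$

Hoeffding's inequality proves the second part.

*Step 3: the follow-up error.* We return to the original sample. By (8) and (15),

$$\widehat\varphi_{vk}-\widetilde\varphi_{vk}=\frac1n\sum_{i\in I_v}\zeta_i\omega_i\mathbf I\{Y_i\in B_k\}.\tag{28}$$

Since $nh^d\nu_k\ge cN^{1-\tau}$, Bernstein's inequality and the Lipschitz conditions give, for $Y_i\in B_k$,

$$\omega_i=\frac{2D_i\{1+\mathcal O_*(n^{-c})\}}{\nu_kf(X_i)\bar\ell_k(X_i)},\qquad
H^j_{vk}(x)=\frac{\nu_k}2\big\{f(x)\,\Pi(y^j\ell_x)|_{B_k}+\mathcal O_*(n^{-c})\big\}.\tag{29}$$

The sum in (28) has $\mathcal O_*(n\nu_k)$ nonzero weights, each of size $\mathcal O_*(1/\nu_k)$. Also $np\nu_k\ge cN^{1-\tau}$. By (20), the quantity (28) is $\mathcal O_*((np\nu_k)^{-1/2})=\mathcal O_*(n^{-c})$. With (27), this proves (22).

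The left side of (23) equals $\sum_{v,k}H^j_{vk}(x)(\widehat\varphi_{vk}-\varphi_{nk})$. The weights $H^j_{vk}(x)$ are independent of the half $I_v$. By (29), we may apply (27) conditionally on the other half. Together with (28), this shows that the left side of (23) is

$$\frac1n\sum_i\zeta_i\widehat\chi_{jx,i}+\mathcal O_*(n^{-1/2}).$$

By (29), $\widehat\chi_{jx,i}=\bar\chi_{jx}(O_i)+\mathcal O_*(n^{-c})$, where

$$\bar\chi_{jx}(O)=D\,\frac{f(x)\,\Pi(y^j\ell_x)(Y)}{f(X)\,(\Pi\ell_X)(Y)}.$$

Both $\bar\chi_{jx}$ and $\chi_{jx}$ are bounded. On $\{D=1\}$, the pair $(X,Y)$ has a bounded density with respect to $dx\,d\nu$. So (26) gives $E(\bar\chi_{jx}-\chi_{jx})^2\le CJ^{-2s_1}$.

The differences $V_i=\widehat\chi_{jx,i}-\chi_{jx}(O_i)$ therefore satisfy $n^{-1}\sum_iV_i^2=\mathcal O_*(n^{-c})$ and $\max_i|V_i|=\mathcal O_*(1)$. They do not involve the $R_i$'s. Applying (20) to $V_i$ proves (23), and applying it to $V_i^2$ proves (24). □

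**Proof of Lemma 2** By (19), $\langle\Delta\varphi(Y)Y^j\rangle_x=e_j(x)+\mathcal O_*(u_n)$ for $j\le2$. Since $e_0\ge c$ and $\mu$ is Lipschitz, it follows that $\widehat\mu_\gamma-\mu=\mathcal O_*(u_n)$ and

$$\widehat\mu_\gamma(x)-\mu(x)=\frac{\langle\Delta\varphi(Y)\{Y-\mu(X)\}\rangle_x+\eta(x)}{e_0(x)}+\mathcal O_*(r_n).\tag{30}$$

Here $\eta(x)=\int\mathcal K_h(x-u)e_0(u)\{\mu(u)-\mu(x)\}du$. We used that $\langle\Delta\varphi(Y)\{\mu(X)-\mu(x)\}\rangle_x$ differs from its mean $\eta(x)$ by $\mathcal O_*(h(nh^d)^{-1/2})$.

We claim that

$$\frac1n\sum_iD_i(\widehat\mu_\gamma-\mu)(X_i)=\mathcal O_*(r_n).\tag{31}$$

The first term of (30) contributes

$$\frac1n\sum_i\Delta_i\varphi(Y_i)\{Y_i-\mu(X_i)\}\,\langle D/e_0(X)\rangle_{X_i}.$$

Condition on all the pairs $(X_i,\Delta_i)$. The last factors are then fixed, and they are $\mathcal O_*(1)$. By (5), the summands are independent and centered. This contribution is thus $\mathcal O_*(n^{-1/2})$.

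By (5), the term $\eta$ contributes $\int_{\mathcal C}a\eta+\mathcal O_*(n^{-1/2})$. In this double integral, the part with $u\notin\mathcal C$ is $O(h^2)$, since $x$ must then lie within $h$ of the boundary. By symmetry of $\mathcal K$, the rest equals

$$\frac12\iint_{\mathcal C^2}\mathcal K_h(x-u)\{\mu(u)-\mu(x)\}\{a(x)e_0(u)-a(u)e_0(x)\}\,du\,dx=O(h^2).$$

This proves (31).

Now write $R_i/p=1+\zeta_i$ in (13). Using (20), (31) and $E[D\{Y-\mu(X)\}]=0$, we obtain

$$\Psi(\gamma)=\frac1n\sum_i\zeta_iD_i\{Y_i-\mu(X_i)\}+\mathcal O_*(r_n)=\mathcal O_*(N^{-1/2}).$$

The first two $t$-derivatives of $\widehat\mu_t(x)$ are the variance and the third central moment of a distribution on $[0,1]$. Hence $\Psi$ is nonincreasing, and $|\Psi''|\le(np)^{-1}\sum_iR_i=1+\mathcal O_*(n^{-c})$. At $t=\gamma$ that variance is $\mathrm{Var}(Y|X=x,\Delta=0)+\mathcal O_*(u_n)$. So $\Psi'(\gamma)=-\beta+\mathcal O_*(n^{-c})$, and $\beta\ge c$ by (A).

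Consequently, outside an event of probability $O(n^{-A})$ for every $A$, there is a unique root, and it lies within $2|\Psi(\gamma)|/\beta$ of $\gamma$. Taylor's formula gives

$$\widehat\gamma-\gamma=\frac1{n\beta}\sum_i\zeta_iD_i\{Y_i-\mu(X_i)\}+\mathcal O_*(r_n)=\mathcal O_*(N^{-1/2}).$$

This implies (22). The left side of (23) is $(\widehat\gamma-\gamma)\{e_{j+1}(x)+\mathcal O_*(u_n)\}$, which gives (23). Each estimated factor in (16) is within $\mathcal O_*(n^{-c})$ of its counterpart in (14), which gives (24). Finally, (21) is trivial. □

**Proof of Lemma 3** In both cases, $E[\Delta\varphi_n(Y)^jY^k|X=x]$ is uniformly Lipschitz for $j,k\le2$. The functions $e_0$, $e_1$, $\mu$, $\sigma_n^2$, $\xi_x$ and $\psi_x$ are therefore bounded and Lipschitz in $x$, uniformly in $n$ and $O$.

Both values of $\Delta$ have conditional probability at least $c$ given $(X,Y)$. On $\{\Delta=0\}$ we have $\xi_x=\mu(x)-m(x)$, so $(\mu-m)^2\le C\sigma_n^2$. Hence

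$$c\le E[\Delta\{Y-\mu(x)\}^2|X=x]\le2\sigma_n^2(x)+2\{\mu(x)-m(x)\}^2\le C\sigma_n^2(x).$$

With $\varphi$ in place of $\varphi_n$, $E[\xi_x^2|X=x]$ equals $\sigma^2(x)$. Thus $\sigma_n\to\sigma$ uniformly. In Case I, $E\psi_x^2\ge c\int\{y-\mu(x)\}^2d\nu\ge c\,\mathrm{Var}(Y|X=x)$. In Case II, $E\psi_x^2=\Gamma^2(x)/\beta\ge c$, with $\Gamma$ as in (25).

By (19)–(21) and (23), $\langle\Delta\widehat\varphi Y^j\rangle_x=e_j(x)+\mathcal O_*(u_n)$ for $j=0,1$. In view of (5), each of $\widehat f-f$, $\widehat a-a$, $\widehat\mu-\mu$ and $\langle\Delta\widehat\varphi\{Y-\mu(x)\}\rangle_x$ is $\mathcal O_*(u_n)$. The definition of $\widehat a$ gives the exact identity

$$\widehat f(x)\{\widehat m(x)-m(x)\}=\langle\Delta Y+(1-\Delta)\mu(x)-m(x)\rangle_x+\widehat a(x)\langle\Delta\widehat\varphi\{Y-\mu(x)\}\rangle_x.$$

Replacing $\widehat a$ by $a$ costs $\mathcal O_*(u_n^2)$. Then (23) yields

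$$\widehat f(x)\{\widehat m(x)-m(x)\}=\langle\xi_x\rangle_x+\frac{f(x)}n\sum_i\zeta_i\psi_x(O_i)+\mathcal O_*(r_n).\tag{32}$$

By (2) and (21),

$$E[\xi_x|X=u]=m(u)-m(x)+\{a(x)-a(u)\}\{\mu(u)-\mu(x)\}\frac{e_0(u)}{f(u)}+O(r_n).$$

Integrate this against $\mathcal K_h(x-u)f(u)$. The term $m(u)-m(x)$ gives $O(h^2)$, by (A) and the symmetry of $\mathcal K$. The product term also gives $O(h^2)$. Thus $E\langle\xi_x\rangle_x=O(r_n)$, and the right side of (32) is $\mathcal O_*(N^{-1/2})$.

With (22), this shows that $\widehat\xi_{x,i}-\xi_x(O_i)=\mathcal O_*(n^{-c})$. By (19), $\widehat\sigma^2-\sigma_n^2=\mathcal O_*(n^{-c})$. Dividing (32) by $\widehat f(x)\widehat s(x)$ and using $q_n^2\asymp nh^d/N$ completes the proof. □

**Proof of Lemma 4** We use three published facts. Let $G$ be a centered Gaussian vector in $\mathbb R^k$, $k\ge3$, with variances in $[c,C]$. All distances below are Kolmogorov distances.

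- (G1) If $V_1,\dots,V_n$ are iid centered vectors with the covariance of $G$ and coordinates bounded by $B\ge1$, then the distance between $|n^{-1/2}\sum_iV_i|_\infty$ and $|G|_\infty$ is at most $C\{B^2\log^7(kn)/n\}^{1/6}$ (Chernozhukov et al. 2017, Proposition 2.1).
- (G2) If $G'$ is centered Gaussian and its covariances differ from those of $G$ by at most $\varepsilon<1$, then the distance between $|G'|_\infty$ and $|G|_\infty$ is at most $C\varepsilon^{1/3}\log^{2/3}(k/\varepsilon)$ (Chernozhukov et al. 2015, Theorem 2).
- (G3) For all $z$ and $\varepsilon>0$, $P(z<|G|_\infty\le z+\varepsilon)\le C\varepsilon\sqrt{\log k}$ (Nazarov's inequality; Chernozhukov et al. 2017, Lemma A.1).

The two parts of $T_n$ are uncorrelated, since the $\zeta_i$'s are centered and independent of the $O_i$'s. The Lipschitz properties noted in the proof of Lemma 3 give

$$h^dE[\mathcal K_h(x-X)\mathcal K_h(x'-X)\xi_x\xi_{x'}]=c_{\mathcal K}f(x)\sigma_n^2(x)\,\rho\big((x-x')/h\big)+O(h).$$

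Also $E[\mathcal K_h(x-X)\xi_x]=O(1)$, and $\rho((x-x')/h)=0$ unless $|x-x'|\le Ch$. Since $E\zeta_i^2=(1-p)/p$, we get

$$\mathrm{Cov}\{T_n(x),T_n(x')\}=\rho\Big(\frac{x-x'}h\Big)+t_n^2\frac{E\psi_x\psi_{x'}}{w_n(x)w_n(x')}+O(h).\tag{33}$$

Apart from the $O(h)$ term, this is the covariance of $\mathbb T_n$. By Lemma 3, the variances of $T_n/q_n$ and $\mathbb T_n/q_n$ lie in $[c,C]$. Moreover, $T_n(x)/q_n$ is $n^{-1/2}$ times a sum of iid centered variables bounded by

$$Ch^{d/2}q_n^{-1}(h^{-d}+p^{-1})\le C\sqrt{n/N}.$$

Take a grid in $\mathcal C$ of mesh $n^{-C_0}$, with $C_0$ a large constant. By (G1), (G2) and (33), the grid maxima of $|T_n|$ and $|\mathbb T_n|$ are within distance $Cn^{-c}$.

By Lemma 3 and the Lipschitz continuity of $T_n$, $M_n$ differs from the first grid maximum by $\mathcal O_*(q_nn^{-c})$. The increments of $\mathbb T_n$ have standard deviation at most $n^C|x-x'|$. By Dudley's entropy bound, $\|\mathbb T_n\|$ then exceeds its grid maximum by a variable with mean at most $n^{-2}$. After division by $q_n$, (G3) absorbs both errors. This proves the first assertion.

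Given the data, $\mathbb T_n^*$ is centered Gaussian with covariance

$$\rho\Big(\frac{x-x'}h\Big)+\frac{t_n^2}{\widehat w(x)\widehat w(x')}\cdot\frac1{np}\sum_iR_i\widehat\psi_{x,i}\widehat\psi_{x',i},\qquad\widehat w=(c_{\mathcal K}\widehat\sigma^2/\widehat f)^{1/2}.$$

By (24) and Lemma 3, $(np)^{-1}\sum_iR_i\{\widehat\psi_{x,i}-\psi_x(O_i)\}^2=\mathcal O_*(n^{-c})$ and $\widehat w-w_n=\mathcal O_*(n^{-c})$. The inequalities of Cauchy–Schwarz and Bernstein now show that this covariance differs from that of $\mathbb T_n$ by $\mathcal O_*(q_n^2n^{-c})$. Outside an event of probability $C/n$, the conditional increments of $\mathbb T_n^*$ also have standard deviation at most $n^C|x-x'|$. Applying (G2), Dudley's bound and (G3) conditionally proves the second assertion. □

**Proof of Lemma 5** The covariance $\rho$ is nonnegative, is less than one away from the origin, and vanishes when $|t|_\infty\ge2$. Since $\mathcal K$ is Lipschitz with compact support, $\Lambda$ is positive definite and

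$$1-\rho(t)=\frac{\|\mathcal K(\cdot+t)-\mathcal K\|_{L^2}^2}{2c_{\mathcal K}}=\tfrac12t^\top\Lambda t+o(|t|^2).$$

For such a field and a fixed cube $Q_0$, Piterbarg (1996, Theorem 7.1) gives, as $u\to\infty$,

$$P\Big\{\max_{Q_0}Z>u\Big\}\sim|Q_0|\,\frac{\sqrt{\det\Lambda}}{(2\pi)^{(d+1)/2}}\,u^{d-1}e^{-u^2/2}.$$

By (3), it follows that, uniformly for bounded $z$,

$$P\Big\{\max_{Q_0}Z>\bar b_n+z/b_n\Big\}=h^d|Q_0|e^{-z}\{1+o(1)\}.\tag{34}$$

Fix an integer $k$. In $Q/h$, place a lattice of cubes of side $k$, separated by gaps of width two. The restrictions of $Z$ to these cubes are independent. The rest of $Q/h$ can be covered by $h^{-d}\{C/k+o(1)\}$ unit cubes. By (34), the probability of crossing either boundary there is at most $C/k+o(1)$.

On one lattice cube, crossing both boundaries forces $\max_{s,t}\{Z(s)-Z(t)\}>2b_n-C$. Since $\rho\ge0$, these differences have variance at most two. The Borell–TIS inequality bounds the probability by $\exp\{-(2b_n-C_k)^2/4\}=o(h^d)$.

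The functions $z_n^\pm(h\,\cdot)$ vary by $o(1)$ on each lattice cube, uniformly. By (34), a crossing on the cube centered at $x/h$ therefore has probability

$$(kh)^d\{e^{-z^+(x)}+e^{-z^-(x)}+o(1)\}.$$

By independence and the convergence of Riemann sums, the probability of no crossing on any lattice cube tends to

$$\exp\Big\{-\Big(\frac k{k+2}\Big)^d\int_Q\big(e^{-z^+}+e^{-z^-}\big)\Big\}.$$

Letting $k\to\infty$ completes the proof. □
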